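# Almost Global Attitude Tracking on SO(3) using Any Stabilizing Linear Compensator and a Three-State Error Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cascaded attitude controllers based on nonlinear dynamic inversion (NDI) are known to be almost globally asymptotically stable (AGAS) when their linear compensators satisfy certain linear matrix inequalities (LMIs). This paper shows that, for a fully actuated rigid body with known dynamics, stability of the linearized loop is enough once the attitude error is passed through a three-state filter. The filter has one gain, which must lie below an explicit bound, and it leaves the linearized disturbance response unchanged. The compensators may have any finite order and may be coupled, unstable or nonminimum phase. The conclusion is stronger than AGAS: for *every* initial angular velocity and controller state, the tracking error decays exponentially from almost every initial attitude. The same conclusion is proved for the unfiltered cascade under a condition strictly weaker than the LMIs of Khan et al. If the filter also acts on the rate loop, its gain is unrestricted and the filtered error obeys the desired linear dynamics globally. An example shows that linear stability does not imply AGAS for the unmodified cascade.

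## I. Introduction

Attitude controllers are commonly tuned on a linearized model and then applied at large rotation angles. Control laws written on $\mathsf{SO}(3)$ suit this purpose because they avoid coordinate singularities and unwinding [1]. Continuous time-invariant feedback cannot stabilize an attitude globally [2], so the usual goal is almost global stability. Geometric PD and PID laws are well understood [3], [4], but practical designs often have much higher order.

Khan, Aslam, Haydar and Riaz [5] place linear compensators of arbitrary order in both loops of an NDI cascade. Their main result, [5, Theorem 2], gives AGAS for regulation when the linearized loop has a Lyapunov matrix with a prescribed block structure. An extension to tracking is indicated for a restricted class of rate compensators. Further sufficient LMIs, with matrix coefficients in the Lyapunov function, appear in [6]. In [7], a hierarchical framework accommodates a large family of dynamic controllers, and in [8] strictly positive real filters are used in observers on Lie groups. More recently, [9] certifies AGAS by sum-of-squares programming when the equilibria are isolated.

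These results leave open what can be done with a satisfactory linear design that fails the test. A better test cannot settle the matter, since some stable linear designs are not AGAS on $\mathsf{SO}(3)$ (Section IV). The question is related to global stabilization with prescribed local behavior, studied on Euclidean spaces in [10]–[12].

The main contribution of this paper is that **every stable linear design has an almost globally stable realization within the architecture of [5], with three more states and the same linearized disturbance response** (Theorem 2). As in [5], the torque is unconstrained and the inversion is exact. Three further results are obtained.

- For the unmodified cascade, the hypothesis of [5, Theorem 2] is strictly weakened and its conclusion is strengthened (Theorem 1). AGAS alone says nothing about a controller that is always initialized at zero, since those initial states form a null set. The new conclusion covers every initialization.
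- If the rate loop is modified as well, the inversion becomes global, and a nonlinear $L_2$ gain equals that of the linear design (Theorem 3).
- If nonlinear terms may be added to the torque and to all compensator states, ordinary AGAS is achieved without additional states (Theorem 4).

Several ingredients are borrowed. The multipliers in Theorem 1 adapt those used for pendulum-like systems [13], [14]. The filter has the form of a complementary filter [15], and its use to absorb a nonlinear mismatch is in the spirit of anti-windup design [16]. Theorem 4 combines the modified trace function [17] with the idea of locally matched backstepping [11].

Section II gives the model and a convergence lemma. Section III contains the main results, Section IV works out two examples, and Section V concludes.

## II. Preliminaries

Let $a^\times b=a\times b$, and let $\vee$ be the inverse of the map $a\mapsto a^\times$. The rigid body obeys

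$$\dot R=R\omega^\times,\qquad J\dot\omega=\tau-\omega\times J\omega-f, \tag{1}$$

where the inertia $J$ and the torque $f$ are known. The reference satisfies $\dot R_d=R_d\omega_d^\times$, with $\omega_d$ continuously differentiable. Put $R_e=R_d^\top R$ and $\omega_e=\omega-R_e^\top\omega_d$. The torque

$$\tau=\omega\times J\omega+f+J\big(u+R_e^\top\dot\omega_d-\omega_e^\times R_e^\top\omega_d\big) \tag{2}$$

gives $\dot R_e=R_e\omega_e^\times$ and $\dot\omega_e=u$. Tracking and regulation therefore have the same error dynamics.

Define $\Psi=\frac12\mathrm{tr}[I-R_e]$ and $e_R=\frac12(R_e-R_e^\top)^\vee$. As in [5],

$$\dot\Psi=e_R^\top\omega_e,\qquad \dot e_R=\mathcal E\omega_e,\qquad \mathcal E=\tfrac12\big(\mathrm{tr}[R_e]I-R_e^\top\big). \tag{3}$$

If $R_e$ has rotation angle $\theta\in[0,\pi]$, then $\Psi=1-\cos\theta$ and $|e_R|=\sin\theta$. The matrix $\mathcal E$ is normal, with eigenvalues $\cos\theta$ and $(1+e^{\pm j\theta})/2$. Hence

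$$|e_R|^2=\Psi(2-\Psi)\le1,\qquad \|\mathcal E\|\le1. \tag{4}$$

An equilibrium is AGAS if it is stable and attracts all initial states outside a null set. A stronger property will be used.

**Definition 1.** The equilibrium $(I,0)$ of a system on $\mathsf{SO}(3)\times\mathbb R^n$ is *strongly AGAS* if it is locally exponentially stable and, for every real-analytic map $\chi:\mathsf{SO}(3)\to\mathbb R^n$, it attracts $(Q,\chi(Q))$ for all $Q$ outside a closed null subset of $\mathsf{SO}(3)$.

Constant maps $\chi$ and Fubini's theorem show that this implies AGAS. Fixing $\omega(0)$ and the initial controller state also defines such a map, because $\omega_e(0)=\omega(0)-R_e(0)^\top\omega_d(0)$. Each attracted solution converges exponentially, with a prefactor that depends on its initial state.

**Lemma 1.** Consider $\dot R_e=R_e\omega_e^\times$, $\dot x=g$, where $\omega_e$ and $g$ are real-analytic functions of $(R_e,x)$. Put $z=(e_R,x)$ and suppose that:

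(a) every solution is bounded for $t\ge0$, and $|\omega_e|+|g|\le c|z|$ for some constant $c$;

(b) $(I,0)$ is locally exponentially stable;

(c) $V=2p\Psi+z^\top Pz$ satisfies $\dot V\le-\epsilon|z|^2$ for some symmetric $P$ and some $p,\epsilon>0$.

Then $(I,0)$ is strongly AGAS.

*Proof.* Let $\mathcal N$ be the complement of the region of attraction. It is closed and invariant in both time directions. Write $\xi=(R_e,x)$, and let $c$ denote constants independent of the solution.

*Step 1: uniform convergence on $\mathcal N$.* The function $V$ is bounded along each solution, so $z\in L_2$. Since $|\dot z|\le c|z|$, it follows that $z\to0$ and

$$|z(t)|^2\le c\int_t^\infty|z|^2.$$

By (4), $\Psi$ tends to $0$ or $2$, and $\mathcal N$ consists of the solutions with limit $2$. On these solutions $U=V-4p$ decreases to zero. Since $\Psi\le2$,

$$\epsilon\int_t^\infty|z|^2\le U(t)\le\|P\|\,|z(t)|^2 .$$

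Thus $\dot U\le-2\delta U$ for a fixed $\delta>0$, and so $|z(t)|\le ce^{-\delta t}|z(0)|$. Integrating $\dot\xi$ gives

$$|\xi(t)-\xi_\infty|\le ce^{-\delta t}|z(0)|\qquad\text{for all }\xi(0)\in\mathcal N. \tag{5}$$

The limit $\xi_\infty$ lies in $Z=\{\Psi=2,\ x=0\}$, which is an analytic surface of equilibria.

*Step 2: $\mathcal N$ is locally the zero set of an analytic function.* We use the Lyapunov–Perron method. Take an analytic chart centered at a point of $Z$, in which $Z$ is a plane $Z_0$. Let $F$ be the vector field and $F_0$ its Jacobian at the origin. Let $\Pi$ be the spectral projection onto the stable subspace of $F_0$. Decrease $\delta$ so that no eigenvalue has real part in $[-\delta,0)$.

Let $\mathcal C$ be the Banach space of continuous functions with norm $\sup_{t\ge0}e^{\delta t}|\phi(t)|$. For $a\in Z_0$, put $r(a,\phi)=F(a+\phi)-F_0\phi$. For small $a$ and small $\phi\in\mathcal C$, variation of constants shows that $a+\phi$ is a solution with $\Pi\phi(0)=b$ exactly when

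$$\begin{aligned}\phi(t)={}&e^{F_0t}b+\int_0^te^{F_0(t-s)}\Pi\, r(a,\phi(s))\,ds\\&-\int_t^\infty e^{F_0(t-s)}(I-\Pi)\,r(a,\phi(s))\,ds .\end{aligned} \tag{6}$$

Both integral operators are bounded on $\mathcal C$. Since $F$ vanishes on $Z_0$, every term in the power series of $r$ contains a component of $\phi$. The weighted norm is submultiplicative, so the right side of (6) is an analytic $\mathcal C$-valued function of $(a,b,\phi)$ near zero. Its derivative in $\phi$ vanishes at zero.

The analytic implicit function theorem gives a unique small solution $\phi_{a,b}$, analytic in $(a,b)$. The map $(a,b)\mapsto a+\phi_{a,b}(0)$ has derivative $(a,b)\mapsto a+b$ at zero. This is injective, because $Z_0\subset\ker F_0$ and $b$ lies in the stable subspace. The image of a small neighborhood of zero is therefore an embedded analytic submanifold, and it is contained in $\mathcal N$. By (5) and uniqueness, it contains every point of $\mathcal N$ close enough to the origin.

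This proves the claim near $Z$. The flow carries every point of $\mathcal N$ into one of these neighborhoods, and its time-$t$ maps are analytic. The claim follows everywhere.

*Step 3: a degree argument.* The set $\mathcal N_\chi=\{Q:(Q,\chi(Q))\in\mathcal N\}$ is closed and is locally an analytic zero set. By the identity theorem, its interior is also closed. Since $\mathsf{SO}(3)$ is connected, $\mathcal N_\chi$ is either the whole group or has empty interior. In the second case it is null, being locally the zero set of a nonzero analytic function.

Suppose it is the whole group. The map sending $Q$ to the attitude at time $t$ of the solution from $(Q,\chi(Q))$ is homotopic to the identity. It has degree one and is therefore onto. But $\chi$ is bounded, so (5) shows that for large $t$ its image lies close to the half turns and misses $I$. This is a contradiction. ∎

The strict Kalman–Yakubovich–Popov (KYP) lemma [18] is also needed. Let $\mathsf A$ be Hurwitz and let $\sigma(z,r)$ be a real quadratic form. Suppose its Hermitian extension is negative at $((j\nu I-\mathsf A)^{-1}\mathsf Br,\,r)$ for all $r\ne0$ and $\nu\in\mathbb R\cup\{\infty\}$. Then $2z^\top P(\mathsf Az+\mathsf Br)+\sigma(z,r)$ is negative definite for some symmetric $P$.

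## III. Geometric NDI Control

### A. Attitude and Rate Loops

The attitude compensator receives an error signal $\eta\in\mathbb R^3$ and sends a command $\omega_c$ to the rate compensator:

$$\begin{aligned}\dot x_R&=A_Rx_R+B_R\eta, & \omega_c&=C_Rx_R+D_R\eta,\\ \dot x_\omega&=A_\omega x_\omega+B_\omega\omega_e+B_c\omega_c, & u&=C_\omega x_\omega+D_\omega\omega_e+D_c\omega_c .\end{aligned} \tag{7}$$

For $\eta=e_R$ and $\omega_d=0$, this is the cascade of [5, Theorem 2]. As in that paper, $x_\omega$ may include linear sensor models and Padé approximations of delays. With $x=(\omega_e,x_R,x_\omega)$, the closed loop has the form

$$\dot R_e=R_e\omega_e^\times,\qquad \dot x=Ax+B\eta,\qquad \omega_e=Cx+D\eta, \tag{8}$$

where $C=[\,I\ \ 0\ \ 0\,]$ and $D=0$. Theorems 1 and 2 hold for arbitrary $(A,B,C,D)$, so they also cover the attitude loop alone. Define

$$\mathcal A=\begin{bmatrix}D&C\\B&A\end{bmatrix},\qquad E=\begin{bmatrix}I_3\\0\end{bmatrix},\qquad G(s)=C(sI-A)^{-1}B+D. \tag{9}$$

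For $\eta=e_R$, the linearization at $(I,0)$ is $\dot z=\mathcal Az$. This system is called the *linear design*.

### B. Stability Guarantees of the Unfiltered Cascade

**Theorem 1.** Let $A$ be Hurwitz. Suppose there are a symmetric matrix $P$ and scalars $p,\epsilon>0$ and $\alpha,\beta\ge0$ such that

$$2z^\top P\begin{bmatrix}w\\Ax+Be\end{bmatrix}+2p\,e^\top y+2\alpha\,y^\top(y-w)+\beta\big(|y|^2-|w|^2\big)\le-\epsilon|z|^2 \tag{10}$$

for all $z=(e,x)$ and $w\in\mathbb R^3$, where $y=Cx+De$. Then (8) with $\eta=e_R$ is strongly AGAS.

Condition (10) is an LMI in $(P,p,\epsilon,\alpha,\beta)$. No structure or sign is imposed on $P$.

*Proof.* We check the hypotheses of Lemma 1. Hypothesis (a) holds because $A$ is Hurwitz and $|e_R|\le1$. The terms multiplied by $\alpha$ and $\beta$ are nonnegative whenever $|w|\le|y|$. Taking $e=e_R$ and $w=\dot e_R$, and using (3) and (4), gives (c).

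For (b), take $w=\lambda y$ with $0<\lambda\le1$. Then (10) gives $X_\lambda\mathcal A_\lambda+\mathcal A_\lambda^\top X_\lambda\prec0$, where

$$\mathcal A_\lambda=\begin{bmatrix}\lambda D&\lambda C\\B&A\end{bmatrix},\qquad X_\lambda=P+\frac p\lambda EE^\top .$$

Hence no $\mathcal A_\lambda$ has an eigenvalue on the imaginary axis. Taking $e=w=0$ gives $P_{xx}A+A^\top P_{xx}\prec0$ for the lower diagonal block of $P$, so $P_{xx}\succ0$. For small $\lambda$ it follows that $X_\lambda\succ0$, and so $\mathcal A_\lambda$ is Hurwitz. By continuity of eigenvalues, $\mathcal A_1=\mathcal A$ is Hurwitz. ∎

**Proposition 1.** The LMIs of [5, Theorem 2] imply the hypotheses of Theorem 1.

*Proof.* Those LMIs state that $\mathcal P\succ0$ and $\mathcal{PA}+\mathcal A^\top\mathcal P\prec0$, where $\mathcal P$ has first block row $[\,p_{11}I\ \ p_{12}I\ \ 0\,]$.

We first show that $p_{12}\ge0$. Otherwise put $\lambda=-p_{11}/p_{12}>0$ and choose $z\neq0$ with $Ax+Be=\lambda x$, which is possible by counting dimensions. With $v=y-\lambda e$, we have $\mathcal Az=\lambda z+Ev$ and $E^\top\mathcal Pz=p_{12}v$. A Schur complement gives $z^\top\mathcal Pz\ge p_{12}^2|v|^2/p_{11}$. Therefore

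$$z^\top\mathcal{PA}z=\lambda z^\top\mathcal Pz+p_{12}|v|^2\ge0,$$

which is a contradiction.

Now take $p=p_{11}$, $\alpha=p_{12}$, $\beta=0$ and $P=\mathcal P-p_{11}EE^\top$. The left side of (10) equals $2z^\top\mathcal{PA}z$, so (10) holds for small $\epsilon$. Setting $e=w=0$ gives $P_{xx}A+A^\top P_{xx}\prec0$ with $P_{xx}\succ0$, so $A$ is Hurwitz. ∎

The converse fails, as Section IV-A shows. The attitude-loop LMI of [5, Theorem 1] is also a special case of (10), with $p=\frac12$ and $\alpha=\beta=0$.

**Corollary 1.** Let $A$ be Hurwitz. The hypotheses of Theorem 1 hold if, for some $p,\beta>0$ and $\alpha\ge0$, the matrix $G=G(j\nu)$ satisfies

$$p(G+G^*)+\alpha\big(2G^*G+j\nu(G-G^*)\big)+\beta(G^*G-\nu^2I)\prec0\qquad\forall\nu\in\mathbb R. \tag{11}$$

In particular, they hold if, for some $p>0$,

$$\|G(j\nu)+pI\|<|j\nu+p|\qquad\forall\nu\in\mathbb R. \tag{12}$$

*Proof.* Apply the KYP lemma to the stable system $\dot e=-e+r$, $\dot x=Ax+Be$. Take $\sigma$ to be the sum of the last three terms on the left of (10), with $w=r-e$. At a finite frequency, $w=j\nu e$ and $y=Ge$, so $\sigma<0$ by (11). At infinity, $\sigma=-\beta|r|^2$. This gives (10). Condition (12) is (11) with $\alpha=0$ and $\beta=1$. ∎

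*Remark 1 (Time scale separation).* Write $G=T_\omega\Gamma$, where the attitude compensator $\Gamma$ and the closed rate loop $T_\omega$ are internally stable. Suppose that, on the imaginary axis,

$$\Gamma+\Gamma^*\preceq-2mI\prec0,\qquad \|\Gamma\|\le M,\qquad \|I-T_\omega(j\nu)\|\le|\nu|/b .$$

For $p=M^2/m$ this gives $\|G+pI\|\le\sqrt{p^2-M^2}+M|\nu|/b$. By the Cauchy–Schwarz inequality, (12) holds if $b>M^2/m$. For a scalar proportional attitude gain, it therefore suffices that the rate-loop bandwidth $b$ exceed that gain.

### C. Stability Guarantees for Every Stable Linear Design

The kinematics differ from those of the linear design by $\omega_e-\dot e_R=(I-\mathcal E)\omega_e$. The proposed filter accumulates this difference and adds it to the attitude error:

$$\dot\zeta=-k\zeta+(I-\mathcal E)\omega_e,\qquad \eta=e_R+\zeta,\qquad k>0. \tag{13}$$

The compensators are left unchanged. For Hurwitz $\mathcal A$, define

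$$W(s)=E^\top(sI-\mathcal A)^{-1}E,\qquad \rho=\sup_{\nu\in\mathbb R}\lambda_{\max}\big(-W(j\nu)-W(j\nu)^*\big). \tag{14}$$

Here $W=(sI-G)^{-1}$, and $0\le\rho\le2\|W\|_\infty<\infty$.

To describe performance, add a disturbance term $B_dd$ to $\dot x$, for example an external torque. Let $W_d$ be the transfer matrix from $d$ to the attitude error in the linear design. In that design, the $L_2$ gain from $d$ to $(\omega_e,ke_R)$ is

$$\gamma_k=\|(s+k)W_d\|_\infty .$$

**Theorem 2 (Main result).** Consider (8) with the filter (13), and its equilibrium $(R_e,x,\zeta)=(I,0,0)$.

1. The linearization has the eigenvalues of $\mathcal A$ and three further eigenvalues at $-k$. Its transfer matrix from $d$ to $(e_R,x)$ is that of the linear design.
2. If $\mathcal A$ is Hurwitz, $k\rho<1$ and $d=0$, then the equilibrium is strongly AGAS.
3. If $\mathcal A$ is Hurwitz and $2k\|W\|_\infty<1$, then the solution starting at the equilibrium satisfies

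$$2k\Psi(T)+\int_0^T\big(|\omega_e|^2+k^2|e_R|^2\big)\,dt\le\gamma^2\int_0^T|d|^2\,dt \tag{15}$$

for all $T>0$ and all $d\in L_2[0,T]$, with $\gamma=\gamma_k/(1-2k\|W\|_\infty)$.

In particular, the undisturbed filtered loop is strongly AGAS for some $k>0$ **if and only if $\mathcal A$ is Hurwitz**.

*Proof.* The product $(I-\mathcal E)\omega_e$ is of second order at the equilibrium. The linearized filter is thus $\dot\zeta=-k\zeta$, which proves the first statement. It also shows that $\mathcal A$ must be Hurwitz for local exponential stability.

For the second statement, (3) and (13) give

$$\dot\eta+k\eta=\omega_e+ke_R. \tag{16}$$

With $\bar x=(\eta,x)$, the closed loop becomes

$$\dot R_e=R_e\omega_e^\times,\qquad \dot{\bar x}=(\mathcal A-kEE^\top)\bar x+kEe_R,\qquad \omega_e=[\,D\ \ C\,]\bar x. \tag{17}$$

This is an unfiltered loop of the form (8). The change of variables preserves analytic graphs over $\mathsf{SO}(3)$, so it suffices to show that (17) satisfies Corollary 1.

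For $0\le\kappa\le k$, $v\in\mathbb C^3\setminus\{0\}$ and $W=W(j\nu)$,

$$|(I+\kappa W)v|^2-|\kappa Wv|^2=|v|^2+\kappa\,v^*(W+W^*)v\ge(1-\kappa\rho)|v|^2>0. \tag{18}$$

Hence

$$\det(j\nu I-\mathcal A+\kappa EE^\top)=\det(j\nu I-\mathcal A)\det(I+\kappa W)\ne0 .$$

No eigenvalue crosses the imaginary axis as $\kappa$ increases from $0$ to $k$. Thus $\mathcal A-kEE^\top$ is Hurwitz.

In the linear part of (17), the transfer matrix from $e_R$ to $\eta$ is $H=kW(I+kW)^{-1}$. By (18), $\|H(j\nu)\|<1$. By (16), the transfer matrix $G_k$ from $e_R$ to $\omega_e$ satisfies

$$G_k(s)+kI=(s+k)H(s).$$

So (12) holds with $p=k$, which proves the second statement.

For the third statement, write $\Lambda=\frac{d}{dt}+k$, and let $\|\cdot\|_T$ be the norm of $L_2[0,T]$. Squaring (16) and using $\dot\Psi=e_R^\top\omega_e$ gives

$$\|\Lambda\eta\|_T^2=\|\omega_e\|_T^2+k^2\|e_R\|_T^2+2k\Psi(T). \tag{19}$$

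By (4),

$$\|\Lambda e_R\|_T^2=\|\dot e_R\|_T^2+k^2\|e_R\|_T^2+k|e_R(T)|^2\le\|\Lambda\eta\|_T^2 .$$

Therefore $\|\Lambda\zeta\|_T\le2\|\Lambda\eta\|_T$. Since $\dot\eta=\omega_e-k\zeta$, we also have $\eta=-kW\zeta+W_dd$. All initial values vanish, so $\Lambda$ commutes with $W$, and

$$\|\Lambda\eta\|_T\le2k\|W\|_\infty\|\Lambda\eta\|_T+\gamma_k\|d\|_T .$$

Together with (19), this gives (15). ∎

*Remark 2.* By (16), the filtered controller is itself a cascade of the form (7) driven by $e_R$. Its attitude compensator is the proportional law $-ke_R$, and its rate compensator is linear with state $(\eta,x_R,x_\omega)$. It therefore belongs to the architecture of [5]. Moreover, (13) contains no model of the loop. Since $\|W\|_\infty$ is continuous on Hurwitz matrices, a single $k$ serves any compact family of stable linear designs.

*Remark 3 (Sensor dynamics).* The filter need not be fed the true $\omega_e$. Suppose it has access to $C_mx$, and $A-L_mC_m$ is Hurwitz for some $L_m$. Replace $\omega_e$ in (13) by $C\hat x+D\eta$, where

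$$\dot{\hat x}=A\hat x+B\eta+L_mC_m(x-\hat x).$$

For $d=0$, the error $\tilde x=\hat x-x$ obeys a stable autonomous linear equation. The equation for $\bar x$ in (17) acquires the term $E(I-\mathcal E)C\tilde x$, which is of second order and has norm at most $2|C\tilde x|$. Adding a large multiple of a quadratic Lyapunov function for $\tilde x$ to $V$ verifies Lemma 1. The second statement of Theorem 2 thus remains valid.

*Remark 4 (Three states are needed).* Consider any modification $\eta=h(R_e)+C_\zeta\zeta$, with $h$ continuous, $C_\zeta$ constant, and arbitrary dynamics for $\zeta$. Take

$$\dot x_R=x_R+\eta,\qquad \omega_c=-4x_R-3\eta,\qquad u=4(\omega_c-\omega_e).$$

Each axis of the linear design has the Hurwitz polynomial $s^3+3s^2+8s+4$. If $\dim\zeta\le2$, choose a unit vector $a$ with $a^\top C_\zeta=0$. Then $a^\top x_R$ increases whenever it exceeds $\max|h|$, so AGAS fails. No filter of this form with fewer than three states covers all stable designs.

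### D. Global Dynamic Inversion

Direct inversion of (3) is impossible because $\mathcal E$ is singular at $\theta=\pi/2$ and $\theta=\pi$. The desired dynamics in [5] are accordingly imposed only locally. The filtered error has no such singularity.

**Theorem 3.** Let $\mathcal A$ be Hurwitz and let $k>0$ be arbitrary. Use the filter (13), replace $\omega_e$ in (7) by $\tilde\omega=\omega_e-k\zeta$, and add $k\dot\zeta$ to $u$, with $\dot\zeta$ evaluated from (13). Then:

1. Along every solution, $\bar x=(\eta,\tilde\omega,x_R,x_\omega)$ obeys the linear design exactly:

$$\dot{\bar x}=\mathcal A\bar x+\begin{bmatrix}0\\B_d\end{bmatrix}d. \tag{20}$$

2. For $d=0$, the equilibrium is strongly AGAS.
3. Solutions starting at the equilibrium satisfy (15) with $\gamma=\gamma_k$, and no smaller constant is valid.

*Proof.* By (16), $\dot\eta=\tilde\omega$. The term added to $u$ cancels $-k\dot\zeta$ in $\dot{\tilde\omega}$. This proves (20).

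Next, $\omega_e=\tilde\omega+k\eta-ke_R$. For $d=0$, the closed loop is therefore an unfiltered loop (8) with Hurwitz state matrix $\mathcal A$ and transfer matrix $-kI$. Condition (12) holds with $p=k$, which proves the second statement.

Finally, (20) gives $\eta=W_dd$, so (19) yields (15) with $\gamma=\gamma_k$. Scaling any bounded $d$ to zero on a fixed interval recovers the linearization, in which $\zeta=0$. The gain of that system is $\gamma_k$, so the constant cannot be reduced. ∎

*Remark 5.* The bound (15) holds for disturbances of any size. Its integrand contains $e_R$, which also vanishes at half turns, so it does not bound the integral of $\Psi$.

### E. A Realization without Additional States

If every state in (7) belongs to the controller, the mismatch can be injected directly. Let $\mathcal A$ be Hurwitz, and choose $X\succ0$ with $X\mathcal A+\mathcal A^\top X\prec0$. Completing the square gives

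$$z^\top Xz=e^\top Se+(x+Le)^\top Y(x+Le),\qquad S,Y\succ0 .$$

After a small perturbation of the first diagonal block of $X$, the eigenvalues of $S$ are distinct. Put $M_S=\mathrm{tr}[S]I-2S$ and

$$e_S=\tfrac12S^{-1}(M_SR_e-R_e^\top M_S)^\vee .$$

Differentiation gives $\dot e_S=\mathcal E_S\omega_e$, where $\mathcal E_S=\tfrac12S^{-1}\big(\mathrm{tr}[R_e^\top M_S]I-R_e^\top M_S\big)$.

**Theorem 4.** With these choices, set $\eta=e_S$ in (7), and add the components of $L(I-\mathcal E_S)\omega_e$ to $u$, $\dot x_R$ and $\dot x_\omega$, so that

$$\dot x=Ax+Be_S+L(I-\mathcal E_S)\omega_e. \tag{21}$$

Then the linearization at $(I,0)$ is the linear design, and $(I,0)$ is locally exponentially stable and AGAS.

*Proof.* At $R_e=I$ we have $\mathcal E_S=I$, so the linearization is $\mathcal A$.

Let $\Psi_S=\frac12\mathrm{tr}[M_S(I-R_e)]$. Then $\dot\Psi_S=e_S^\top S\omega_e$. If $(q_0,q)$ is a unit quaternion for $R_e$, then $\Psi_S=2q^\top Sq$. The matrix $\mathrm{diag}(0,2S)$ has four distinct eigenvalues. Hence $\Psi_S$ has exactly four critical points on $\mathsf{SO}(3)$. They are nondegenerate, and only $I$ is a local minimum.

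Put $z_S=(e_S,x)$ and $V=2\Psi_S+(x+Le_S)^\top Y(x+Le_S)$. By (21),

$$\dot V=2e_S^\top S\omega_e+2(x+Le_S)^\top Y(Ax+Be_S+L\omega_e)=2z_S^\top X\mathcal Az_S\le-\epsilon|z_S|^2$$

for some $\epsilon>0$. The sublevel sets of $V$ are compact, so by LaSalle's principle each solution converges to one of the four equilibria.

At an undesired equilibrium, $z_S$ is a local coordinate system, by nondegeneracy. The function $V$ has a critical point there, and its Hessian $Q$ is not positive definite. The second-order terms of the last inequality give $QF_0+F_0^\top Q\prec0$ for the Jacobian $F_0$. Thus $F_0$ has no imaginary eigenvalues and is not Hurwitz. By the stable manifold theorem, that equilibrium attracts only a null set. ∎

## IV. Lagged and Coupled Loops: Two Examples

### A. A Rate Loop with Lag

Let $\omega_c=-me_R$, $\dot x_\omega=-c_1x_\omega+c_0(\omega_c-\omega_e)$ and $u=x_\omega$, where $m,c_0,c_1>0$. Then

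$$G(s)=g(s)I,\qquad g(s)=-\frac{mc_0}{s^2+c_1s+c_0}.$$

The linear design is stable exactly when $m<c_1$. The LMIs of [5, Theorem 2] are infeasible for all such gains, because the first diagonal block of $\mathcal{PA}+\mathcal A^\top\mathcal P$ is $p_{12}(CB+B^\top C^\top)=0$.

With $p=c_1$ and $\alpha=1$, the left side of (11) equals

$$\big[(2-2c_1/m+\beta)\,|g(j\nu)|^2-\beta\nu^2\big]I .$$

If $m<c_1$, this is negative definite for small $\beta>0$. Theorem 1 thus certifies the unfiltered cascade on its entire range of linear stability.

### B. Coupled Proportional Gains

Let $u=-4(\omega_e+K\eta)$ and $K=I+3N$, where the only nonzero entry of $N$ is $N_{12}=1$. All six poles of the linear design are at $-2$.

At the half turn about a unit vector $a$, we have $\mathcal E=-aa^\top$. The linearization of an unfiltered loop (8) at that equilibrium has characteristic polynomial

$$s^2\det(sI-A)\,\big(s+a^\top G(s)a\big). \tag{22}$$

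For $a=(1,-1,0)^\top/\sqrt2$, we have $a^\top Ka=-\frac12$, and (22) becomes $s^2(s+4)^2(s^2+4s+2)$. The surface $Z$ of equilibria is then a center manifold, and all other eigenvalues are stable. By the reduction principle [19], an equilibrium of this kind is Lyapunov stable if it is stable within the center manifold. That is the case here, since the flow on $Z$ is stationary. An open set of solutions therefore stays near a half turn, and no valid test can certify AGAS for the unfiltered law.

For the filter (13), one finds

$$W(s)=\frac{s+4}{(s+2)^2}I-\frac{12(s+4)}{(s+2)^4}N,\qquad \rho=\sup_\nu\frac{12\sqrt{16+\nu^2}-32}{(4+\nu^2)^2}=1 .$$

The supremum is attained at $\nu=0$, because $\sqrt{16+\nu^2}\le4+\nu^2/8$. By Theorem 2, every $k\in(0,1)$ makes the same gains strongly AGAS.

Some bound on $k$ is necessary. With $\Delta=(s+k)(s+4)$, formula (22) applied to (17) gives

$$s^2(\Delta+4)\big[s(\Delta+4)^2+2k(\Delta-8)\big].$$

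At $k=2$ the bracket equals $s(s^4+12s^3+60s^2+148s+168)$, and the quartic is Hurwitz. For general $k$ the constant term of the bracket is $8k(k-2)$. Its zero root thus moves into the left half plane as $k$ increases past $2$, and the half turn is again Lyapunov stable. The constant $1$ in the condition $k\rho<1$ therefore cannot be replaced by any number greater than $2$.

## V. Conclusion

Under exact inversion of the rigid-body dynamics, a three-state error filter with sufficiently small gain makes stability of the linear design necessary and sufficient for strong AGAS of the cascaded NDI architecture. Tracking is then achieved from almost every attitude, whatever the initial angular velocity and controller state. The compensators can be chosen by any finite-dimensional linear method, and an admissible filter gain follows from one frequency sweep. For the unfiltered cascade, Theorem 1 gives the same guarantee under a sufficient condition strictly weaker than that of [5]. Torque saturation, inertia errors and exact time delays are not covered.
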